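# Network Utility Maximization on Hopeless Instances: Half of the Utility Is Always Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Network Utility Maximization (ONUM), in which each of $K$ agents yields a Bernoulli reward of unknown mean whenever its allocation reaches an unknown threshold. Verma and Hanawal call an instance *hopeless* when its optimal allocation leaves no resource unused, and they exclude such instances. We ask how much utility can be guaranteed when nothing is excluded. For a single link, we determine the minimax loss per round exactly. Our main result covers every compact, downward closed capacity region. We give a policy that collects half of the optimal utility over $T$ rounds, up to an additive $10\sqrt{mKT}$, where $m\le K$ bounds the size of an optimal set of agents. It needs no leftover resource, no lower bound on the means and no discretization. The guarantee persists when an adversary moves the thresholds in every round, against any set of at most $m$ agents that remains feasible. Both the factor $1/2$ and the order $\sqrt{mKT}$ are optimal.

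## I. Introduction

In Network Utility Maximization (NUM) [2], an operator chooses an allocation $x$ from a capacity region $\mathcal X$ so as to maximize the total utility of the agents. With the threshold utilities of Verma and Hanawal [1], the problem reads
$$\max_{x\in\mathcal X}\ \sum_{i=1}^K \mu_i\,\mathbb 1\{x_i\ge\theta_i\},$$
where the means $\mu_i$ and the thresholds $\theta_i$ must be learned from the rewards. They consider one link of capacity $C$. For unequal thresholds, their analysis requires the optimal set of agents to leave some resource unused.

Without such a leftover, regret can be linear. If two agents have thresholds $\theta$ and $C-\theta$, serving both requires guessing a real number exactly. This does not tell us how much is lost, and so we ask:

*What part of the optimal utility can be learned on every instance, hopeless ones included, and how fast?*

On one link, the operator can give up one agent and use its share as a leftover. This idea fails in a network. Suppose that every pair of agents $i,j$ shares a link of capacity $\theta_i+\theta_j$. All $K$ agents can be served together, yet any two of them already saturate a link. A benchmark that insists on a leftover keeps one agent out of $K$. The idea also fails on one link when the thresholds move, for instance because of fading, since a search for them never settles.

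We show that one half can nevertheless be learned, by a policy that never estimates a threshold. Our contributions are as follows:

- In Section II, we extend ONUM to general capacity regions and moving thresholds, and define the half-regret.
- In Section III, we show that the minimax loss per round on one link is exactly $\min\{\mu_1,\sum_{i\ge2}\mu_i\}$, where $\mu_1$ is the largest mean.
- In Section IV, we introduce *balanced lotteries* and an algorithm, ONUM-BL, with half-regret at most $10\sqrt{mKT}$ on every region. We extend the guarantee to concave objectives such as max-min fairness.
- In Section V, we prove that the factor and the rate are optimal, already for fixed thresholds.

### A. Related Work

The closest works are [1] and its counterpart for losses [3]. Their guarantees for general unequal thresholds require a positive leftover. Bachoc et al. [4] obtain $\tilde O(K\sqrt T)$ regret when the curves mapping resource to success probability are known. They also show that unknown thresholds force linear worst-case regret with two agents, an impossibility that our Theorem 1 makes exact. Montanari et al. [5] learn random thresholds from a parametric family, and observe a threshold after each success. We know of no earlier guarantee that holds uniformly over unknown real thresholds on general regions.

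The factor $1/2$ has its roots in symmetric zero-sum games. If the means are known, and all agents are known to fit together, it is the value of the Colonel Blotto game [6]. On a finite region it is attained by a maximal lottery [7]. The same symmetry is used for auctions in [9]. The device of applying a monotone function to the rank of an alternative within a lottery appears in Charikar et al. [8]. These are offline results, as is the equilibrium computation in [12]. Our operator knows neither the means nor which agents fit together, and it cannot tell why a reward was zero. Bandit algorithms for Blotto games [10], [11] compete with the best fixed allocation on a grid, with regret bounds that grow with the size of the grid.

We borrow several tools from online learning:

- regret against a fraction of the optimum [13];
- mirror descent with the square-root potential [14];
- defining the sampling distribution by a feasibility problem [15];
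- bonuses that pay for importance weighting [16];
- gradient steps of size $1/t$ [17];
- dual prices for concave objectives [18].

The new step is to select the agents and their allocations by one fixed point, and to drive it with a deliberately biased estimate of the means.

## II. Problem Setting

As in [1], we call the agents *arms* and the operator the *learner*. A *capacity region* is a nonempty compact set $\mathcal X\subset\mathbb R_+^K$ such that $x\in\mathcal X$ and $0\le y\le x$ imply $y\in\mathcal X$. It is known to the learner and need not be convex. The *single link* is the region $\{x\ge0:\sum_i x_i\le C\}$.

In round $t$, the environment chooses thresholds $\theta_t\in\mathbb R_+^K$, possibly as a function of all earlier rounds. Without seeing them, the learner draws $x_t\in\mathcal X$. It then observes and collects
$$Y'_{t,i}=Y_{t,i}\,\mathbb 1\{x_{t,i}\ge\theta_{t,i}\},\qquad i\in[K].$$
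Here $Y_{t,i}$ is Bernoulli with unknown mean $\mu_i\in[0,1]$. The vector $Y_t$ is independent of the past, of $\theta_t$ and of the learner's draws. Arm $i$ is *served* if $x_{t,i}\ge\theta_{t,i}$. The thresholds are *fixed* if $\theta_t=\theta$ for all $t$. The model of [1] is the single link with fixed $\theta\in[0,C]^K$.

For $S\subseteq[K]$, write $\mu(S)=\sum_{i\in S}\mu_i$, and let $v^S$ be the vector $v$ with its entries outside $S$ set to zero. The set $S$ is *feasible* for $\theta$ if $\theta^S\in\mathcal X$. For fixed thresholds, let $\mathrm{OPT}$ be the largest $\mu(S)$ over feasible sets. The regret and the *half-regret* are
$$\mathcal R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t,i}Y'_{t,i},\qquad \mathcal H_T=\frac T2\cdot\mathrm{OPT}-\mathbb E\sum_{t,i}Y'_{t,i}.$$

### A. One-Sided Limits

Our lower bounds for fixed thresholds use the fact that no policy can resolve arbitrarily small differences in finitely many rounds.

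**Lemma 1.** *Let $P\subseteq[K]$ and $\theta^{(k)}\to a$, with $\theta^{(k)}_i>a_i$ for $i\in P$ and $\theta^{(k)}_i\le a_i$ for $i\notin P$. In the* limit environment, *an arm $i\in P$ is served iff $x_i>a_i$, and an arm $i\notin P$ is served iff $x_i\ge a_i$. For every policy, $\mu$ and $T$, the expected total reward under $\theta^{(k)}$ converges to that in the limit environment.*

*Proof.* Any given allocation serves the same arms under $\theta^{(k)}$ as in the limit environment once $k$ is large. Fix the policy's random seed and $Y_1,\dots,Y_T$, and apply this to the $T$ allocations made in the limit environment. By induction on the round, the two runs coincide for all large $k$. Bounded convergence completes the proof. ∎

## III. Single Link with Fixed Thresholds

We begin with the model of [1]. Let $K\ge2$, index the arms so that $\mu_1$ is the largest mean, and put
$$\rho(\mu)=\min\Big\{\mu_1,\ \sum_{i\ge2}\mu_i\Big\}.$$
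For a common threshold, Lemma 1 of [1] gives a finite set of candidates that loses nothing. For arbitrary thresholds, there is a finite set that loses at most $\rho(\mu)$.

**Lemma 2.** *Let $\Theta$ be the set of feasible allocations whose entries are multiples of $C/K^2$. For every $\theta\in[0,C]^K$, some $x\in\Theta$ has mean reward at least $\mathrm{OPT}-\rho(\mu)$.*

*Proof.* Take a nonempty optimal set $S$, of size $k$, and let $j$ have the largest threshold in $S$. The other thresholds in $S$ sum to at most $(1-1/k)C$. Rounding them up to the grid adds at most $(k-1)C/K^2\le C/k$. Hence an element of $\Theta$ serves $S\setminus\{j\}$ and loses at most $\mu_j$.

If $j\ne1$, then $\mu_j\le\rho(\mu)$. If $j=1$, we may instead give all of $C$ to arm 1, which loses at most $\sum_{i\ge2}\mu_i$. ∎

**Theorem 1.** *Every policy, even one that knows $\mu$, has $\sup_\theta\mathcal R_T\ge\rho(\mu)T$. Some policy that does not know $\mu$ has $\mathcal R_T\le\rho(\mu)T+4K^2\sqrt T$ for all $\mu$ and all $\theta\in[0,C]^K$.*

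*Proof.* For the lower bound, let $\theta_1=C-\zeta$ and $\theta_i=\zeta/(K-1)$ for $i\ge2$. Then $\mathrm{OPT}=\sum_i\mu_i$. In the limit environment as $\zeta\downarrow0$, arm 1 needs all of $C$, and each other arm needs a positive amount. The mean reward per round is therefore at most $\max\{\mu_1,\sum_{i\ge2}\mu_i\}=\mathrm{OPT}-\rho(\mu)$. Now apply Lemma 1.

For the upper bound, we use the following result of [14]. In a semi-bandit with $d$ items, losses in $[0,1]$ and exactly $k$ items per action, mirror descent has expected regret at most $2\sqrt{2kdT}$ against every fixed action. Take as items the pairs $(i,j)$ with $0\le j\le K^2$, with losses $1-Y_{t,i}\mathbb 1\{jC/K^2\ge\theta_i\}$. Take $\Theta$ as the action set. Then $k=K$ and $d\le2K^3$, and Lemma 2 gives the claim. ∎

## IV. General Networks and Moving Thresholds

We now allow any capacity region and any sequence of thresholds. The learner will draw its allocation from a lottery that protects it against all feasible threshold vectors at once.

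### A. Balanced Lotteries

Fix $m\in[K]$, and consider the compact space
$$\Omega=\{(A,x):A\subseteq[K],\ |A|\le m,\ x\in\mathcal X,\ x=x^A\},$$
in which the first coordinate is discrete. A *lottery* is a Borel probability measure $z$ on $\Omega$. For $(A,x)\sim z$, let
$$p_i=z(i\in A),\qquad \sigma_i(a)=z(x_i\ge a\mid i\in A),$$
where $\sigma_i$ is defined when $p_i>0$. Thus $\sigma_i(a)$ is the probability that a selected arm with threshold $a$ is served. If a selected arm $i$ receives the amount $a$, its *rank* is
$$\tau_i=z(x_i>a\mid i\in A)+\xi_i\,z(x_i=a\mid i\in A),$$
with $\xi_i$ independent and uniform on $[0,1]$. A small rank means a generous allocation.

The rank is a randomized probability integral transform, so it is uniform on $[0,1]$ given $i\in A$ [20]. Also, $x_i\ge\theta$ implies $\tau_i\le\sigma_i(\theta)$, while $x_i<\theta$ implies $\tau_i\ge\sigma_i(\theta)$. For each number $\theta$ we therefore have, almost surely on $\{i\in A\}$,
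$$x_i\ge\theta\iff\tau_i\le\sigma_i(\theta).\tag{1}$$

**Lemma 3.** *For each $i$, let $h_i:(0,1]\to\mathbb R$ be continuous, with $p\,h_i(p)$ bounded and $h_i(p)\to-\infty$ as $p\downarrow0$. Let $g_i:[0,1]\to\mathbb R$ be continuous and nondecreasing, with $\int_0^1g_i=0$. Then there is a lottery with all $p_i>0$ such that*
$$\sum_{i=1}^K\big(\mathbb 1\{i\in S\}-p_i\big)h_i(p_i)+\sum_{i\in S}g_i\big(\sigma_i(y_i)\big)\ \ge\ 0\qquad\text{for all }(S,y)\in\Omega.\tag{2}$$

We call such a lottery *balanced* for $(h,g)$. The proof is in the Appendix. The first sum in (2) will be the optimality condition of a mirror descent step. The second measures how well the lottery serves $S$ when the thresholds are $y$. Thus a feasible set may be served poorly only if the mirror descent step has enough slack toward that set.

### B. Algorithm ONUM-BL

The algorithm, ONUM with Balanced Lotteries, accepts *prices* $\lambda_t\in[0,1]^K$ that may be any function of $Y'_1,\dots,Y'_{t-1}$. To maximize total utility, set all prices to 1. Below, clip denotes projection onto $[0,1]$.

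---

**Algorithm 1: ONUM-BL**

**Input:** $\mathcal X$, $m$, $T$.

**Initialize:** $\eta=\sqrt{2/T}$ and $n_0=K/m$. For all $i$, set $q_{1,i}=m/K$, $w_{1,i}=0$ and $n_{0,i}=n_0$.

**For** $t=1,\dots,T$:

1. For each $i$, set
$$n_{t,i}=n_{t-1,i}+\lambda_{t,i},\qquad\delta_{t,i}=\sqrt{n_0/n_{t,i}},\qquad\beta_{t,i}=\frac{9\lambda_{t,i}^2}{4n_{t,i}\delta_{t,i}}.$$
2. Define the functions
$$b_{t,i}(s)=\tfrac32(1-s/\delta_{t,i})_+,\qquad \varphi_{t,i}(s)=w_{t,i}\big(s-\tfrac12\big)-b_{t,i}(s)+\tfrac34\delta_{t,i},$$
$$h_{t,i}(p)=\frac{q_{t,i}^{-1/2}-p^{-1/2}}{\eta}-\lambda_{t,i}-\frac{\beta_{t,i}}{p}.$$
3. Choose a lottery that is balanced for $h_i=h_{t,i}$ and $g_i=\lambda_{t,i}\varphi_{t,i}$. Denote its $p_i$ and $\sigma_i$ by $p_{t,i}$ and $\sigma_{t,i}$.
4. Draw $(A_t,x_t)$ from it, together with the ranks $\tau_{t,i}$. Allocate $x_t$ and observe $Y'_t$.
5. For $i\notin A_t$, set $\ell_{t,i}=Z_{t,i}=0$. For $i\in A_t$, set
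$$\ell_{t,i}=\frac{\lambda_{t,i}(1-Y'_{t,i})}{p_{t,i}},\qquad Z_{t,i}=\frac{Y'_{t,i}}{p_{t,i}}\Big(\frac{3\cdot\mathbb 1\{\tau_{t,i}\le\delta_{t,i}\}}{2\delta_{t,i}}-1\Big).$$
6. For each $i$, update
$$q_{t+1,i}^{-1/2}=p_{t,i}^{-1/2}+\eta\,\ell_{t,i},\qquad w_{t+1,i}=\mathrm{clip}\Big(w_{t,i}+\frac{\lambda_{t,i}}{n_{t,i}}(Z_{t,i}-w_{t,i})\Big).$$

---

Since $0<\delta_{t,i}\le1$ and $w_{t,i}\in[0,1]$, the function $\varphi_{t,i}$ is continuous and nondecreasing, has integral zero, and varies by at most $5/2$. The function $h_{t,i}$ also meets the conditions of Lemma 3, so step 3 is possible.

We fix one balanced lottery for each state. The state depends on the past only through finitely many binary variables. It therefore takes finitely many values up to time $T$, and no issue of measurability or integrability arises.

The weight $w_{t,i}$ is not a consistent estimate of $\mu_i$. If the arm is served with probability $s\ge\delta_{t,i}$ when selected, then $Z_{t,i}$ has mean $\mu_i(3/2-s)$. The weight is thus pushed above $\mu_i$ for an arm served less than half of the time. This bias cancels the first-order error of using $w_{t,i}$ in place of $\mu_i$.

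The estimate relies on the most generous $\delta_{t,i}$-fraction of the allocations being sufficient. The learner cannot check this. Instead, the term $b_{t,i}$ makes the lottery compensate in advance for any threshold vector that defeats those allocations.

### C. Analysis of ONUM-BL

Let $\mathbb E_t$ denote expectation given the earlier rounds and $\theta_t$, and let $s_{t,i}=\sigma_{t,i}(\theta_{t,i})$. Then
$$\mathbb E_tY'_{t,i}\ge p_{t,i}\,\mu_i\,s_{t,i}.\tag{3}$$
The next two lemmas control the two updates in step 6. Both are proved in the Appendix.

**Lemma 4.** *Let $V_{t,i}=n_{t-1,i}(w_{t,i}-\mu_i)^2/(2\mu_i)$, with $V_{t,i}=0$ if $\mu_i=0$. Then*
$$\lambda_{t,i}\big(\varphi_{t,i}(s_{t,i})-\mu_is_{t,i}\big)-\frac{\beta_{t,i}}{p_{t,i}}\ \le\ -\frac{\lambda_{t,i}\mu_i}{2}+\frac34\lambda_{t,i}\delta_{t,i}+V_{t,i}-\mathbb E_tV_{t+1,i}.$$

**Lemma 5.** *Let $u\in\{0,1\}^K$ and $\Phi_t=\sum_i\big(u_iq_{t,i}^{-1/2}+q_{t,i}^{1/2}\big)$. Then*
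$$\sum_i(u_i-p_{t,i})\frac{q_{t,i}^{-1/2}-p_{t,i}^{-1/2}}{\eta}\ \le\ \frac{\Phi_t-\mathbb E_t\Phi_{t+1}}{\eta}+\eta\sqrt{mK}+\sum_i(u_i-p_{t,i})\lambda_{t,i}(1-\mu_is_{t,i}).$$

Let $k_t(S)$ be the smallest number of arms whose removal makes $S$ feasible for $\theta_t$. Our main result is the following.

**Theorem 2.** *For every capacity region, every $\mu\in[0,1]^K$, every environment and every set $S$ with $|S|\le m$, ONUM-BL satisfies*
$$\mathbb E\sum_{t=1}^T\langle\lambda_t,Y'_t\rangle\ \ge\ \frac12\,\mathbb E\sum_{t=1}^T\langle\lambda_t,\mu^S\rangle-\frac52\,\mathbb E\sum_{t=1}^Tk_t(S)-10\sqrt{mKT}.$$

*Proof.* If $mT<K$, the first term on the right is at most $mT/2\le\sqrt{mKT}$, and the claim is trivial. Assume $mT\ge K$, and let $u$ be the indicator vector of $S$.

Fix a round $t$, and drop its index from the quantities attached to arms. Choose a feasible $S'\subseteq S$ with $|S\setminus S'|=k_t(S)$, and put $y=\theta_t^{S'}$. Then $(S,y)\in\Omega$, and $\sigma_i(y_i)=s_i$ for $i\in S'$. Since $\varphi_i$ varies by at most $5/2$, inequality (2) gives
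$$0\le\sum_i(u_i-p_i)h_i(p_i)+\sum_{i\in S}\lambda_i\varphi_i(s_i)+\tfrac52k_t(S).$$
Expand $h_i$ and apply Lemma 5. The terms $(u_i-p_i)\lambda_i$ cancel, which leaves
$$\begin{aligned}0\le{}&\frac{\Phi_t-\mathbb E_t\Phi_{t+1}}{\eta}+\eta\sqrt{mK}+\sum_i\beta_i+\sum_i\lambda_ip_i\mu_is_i\\&+\sum_{i\in S}\Big[\lambda_i\big(\varphi_i(s_i)-\mu_is_i\big)-\frac{\beta_i}{p_i}\Big]+\tfrac52k_t(S).\end{aligned}$$
Now apply (3) and Lemma 4, take expectations and sum over $t$. The potentials are nonnegative, so
$$\begin{aligned}&\mathbb E\sum_t\Big[\tfrac12\langle\lambda_t,\mu^S\rangle-\langle\lambda_t,Y'_t\rangle-\tfrac52k_t(S)\Big]\\&\quad\le\frac{\Phi_1}{\eta}+\eta T\sqrt{mK}+\sum_{i\in S}V_{1,i}+\mathbb E\sum_{t,i}\beta_{t,i}+\frac34\,\mathbb E\sum_t\sum_{i\in S}\lambda_{t,i}\delta_{t,i}.\end{aligned}$$

We have $\Phi_1\le2\sqrt{mK}$, so the first two terms sum to at most $2\sqrt{2mKT}$. The third is at most $mn_0/2=K/2\le\frac12\sqrt{mKT}$. For the last two, note that for every arm
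$$\sum_t\frac{\lambda_{t,i}}{\sqrt{n_{t,i}}}\le2\big(\sqrt{n_{T,i}}-\sqrt{n_0}\big)\le2\sqrt T.$$
Using $\lambda_{t,i}^2\le\lambda_{t,i}$, the fourth term is therefore at most $\frac92K\sqrt{T/n_0}=\frac92\sqrt{mKT}$. The fifth is at most $\frac32m\sqrt{n_0T}=\frac32\sqrt{mKT}$. Finally, $2\sqrt2+\frac12+\frac92+\frac32<10$. ∎

**Corollary 1.** *Let all prices equal 1. If a set $S$ with $|S|\le m$ is feasible in every round, then the expected total reward is at least $\frac T2\mu(S)-10\sqrt{mKT}$. In particular, for fixed thresholds with an optimal set of size at most $m$,*
$$\mathcal H_T\le10\sqrt{mKT}.$$

The choice $m=K$ is always valid. With moving thresholds, $T\mu(S)$ is the reward of an operator who sees $\theta_t$ and readjusts the allocation in every round to serve $S$.

The prices let us go beyond total utility. For fixed thresholds, let $\Lambda$ be the convex hull of the vectors $\mu^S$ over feasible sets $S$. An informed operator can provide any vector in $\Lambda$ by time sharing.

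**Corollary 2.** *Let $U:[0,1]^K\to\mathbb R$ be known, concave, nondecreasing and 1-Lipschitz in the $\ell_1$ norm. With $m=K$ and suitable prices, the average reward vector $\bar Y=\frac1T\sum_tY'_t$ satisfies*
$$\mathbb E\,U(\bar Y)\ge\max_{v\in\Lambda}U(v/2)-\frac{11K}{\sqrt T}.$$

*Proof.* We use the price method of [18]. Start from $\lambda_1=0$. Let $r_t$ maximize $U(r)-\langle\lambda_t,r\rangle$ over $[0,1]^K$, and set $\lambda_{t+1}=\mathrm{clip}\big(\lambda_t-(Y'_t-r_t)/\sqrt T\big)$ coordinatewise.

For each $\lambda\in[0,1]^K$, telescoping $\|\lambda_t-\lambda\|_2^2$ gives $\sum_t\langle\lambda_t-\lambda,Y'_t-r_t\rangle\le K\sqrt T$. Let $\bar r$ be the average of the $r_t$, and take $\lambda_i=\mathbb 1\{\bar r_i>\bar Y_i\}$. Then
$$\sum_t\langle\lambda_t,Y'_t-r_t\rangle\le K\sqrt T-T\|(\bar r-\bar Y)_+\|_1\le K\sqrt T+TU(\bar Y)-TU(\bar r).$$
For $v\in\Lambda$, the choice of $r_t$ gives $U(v/2)\le U(r_t)+\langle\lambda_t,v/2-r_t\rangle$. Summing over $t$ and using concavity,
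$$TU(v/2)\le TU(\bar Y)+K\sqrt T+\sum_t\langle\lambda_t,v/2-Y'_t\rangle.$$
By Theorem 2, averaged over the feasible sets that represent $v$, the last sum has expectation at most $10K\sqrt T$. ∎

For example, $U(r)=\min_ir_i$ yields half of the max-min fair value.

## V. Lower Bounds

**Proposition 1.** *No factor larger than $1/2$ can be guaranteed with an $o(T)$ additive loss, even on a single link with known means. With fixed thresholds, this holds for every $K\ge2$. With moving thresholds, it holds for every even $K$ even when all means are equal.*

*Proof.* For fixed thresholds, take $\mu_1=\sum_{i\ge2}\mu_i>0$ in the proof of Theorem 1. On those instances, $\rho(\mu)=\mathrm{OPT}/2$.

For moving thresholds, use the classical Blotto strategy with uniform marginals [6]. In each round, draw $\xi$ uniformly from $[0,2C/K]$. Give half of the arms the threshold $\xi$ and the others $2C/K-\xi$. The set $[K]$ is always feasible, but any allocation $x$ serves at most $\sum_iKx_i/(2C)\le K/2$ arms in expectation. ∎

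Half-regret can be negative, so the usual semi-bandit lower bounds do not apply to it directly. We use hopeless thresholds to remove half of the reward, and then argue as in [19].

**Theorem 3.** *Let $K\ge5$, $2\le m\le K$ and $T\ge K/m$. There is a network of disjoint links with the following property. For every policy, there is an instance with fixed thresholds, in which all feasible sets have size at most $m$, such that*
$$\mathcal H_T\ge\sqrt{mKT}/700.$$
*For $m=2$, the network is a single link.*

*Proof.* Put
$$L=\min\{\lfloor m/2\rfloor,\lfloor K/5\rfloor\},\qquad N=\lfloor K/L\rfloor-1,\qquad\Delta=\tfrac1{20}\sqrt{N/T}.$$
Then $L\ge m/9$, $N\ge4$ and $K/(2L)\le N\le9T$. In particular, $\Delta<1/4$.

Take $L$ links of capacity 1. Each carries one light arm with threshold $\frac12-\zeta$ and $N$ heavy arms with threshold $\frac12+\zeta$, where $0<\zeta<\frac12$. All these arms have mean $\frac12$, except that one heavy arm $J_l$ on each link $l$ has mean $\frac12+\Delta$. The indices $J_l$ are independent and uniform, and the rewards are independent across arms. Any remaining arms are put on the first link, with mean 0 and threshold 1. Feasible sets have at most $2L\le m$ arms, and $\mathrm{OPT}=L(1+\Delta)$.

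In the limit environment as $\zeta\downarrow0$, each link serves at most one arm per round. Let $M_{l,j}$ count the rounds in which heavy arm $j$ of link $l$ is served. The expected total reward is at most $LT/2+\Delta\sum_l\mathbb EM_{l,J_l}$.

Fix a link $l$ and the indices on the other links. Let $\mathbb P_j$ be the law of the run when $J_l=j$. Let $\mathbb P_0$ be its law when all heavy arms of link $l$ have mean $\frac12$. The Bernoulli divergence between $\frac12$ and $\frac12+\Delta$ is $-\frac12\log(1-4\Delta^2)\le4\Delta^2$, so the chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le4\Delta^2\,\mathbb E_0M_{l,j}$. Since $\sum_jM_{l,j}\le T$, the inequalities of Pinsker and Jensen yield
$$\frac1N\sum_j\mathbb E_jM_{l,j}\le\frac TN+T\Delta\sqrt{\frac{2T}{N}}\le\frac{3T}8.$$
The average reward in the limit environment thus falls short of $\frac T2L(1+\Delta)$ by at least
$$\frac{L\Delta T}{8}=\frac{L\sqrt{NT}}{160}\ge\frac{\sqrt{mKT/18}}{160}>\frac{\sqrt{mKT}}{700}.$$
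Some choice of the indices achieves at least this shortfall. By Lemma 1, the claimed bound holds for that choice and a small enough $\zeta$. ∎

**Corollary 3.** *In the range of Theorem 3, the minimax half-regret over all capacity regions is $\Theta(\sqrt{mKT})$, and ONUM-BL attains it.*

## VI. Conclusion and Future Extensions

We determined what can be learned in ONUM when hopeless instances are allowed. On one link with fixed thresholds, the minimax loss per round is $\rho(\mu)$. On general networks, and under moving thresholds, the best universal guarantee is one half, and the optimal additive loss has order $\sqrt{mKT}$.

Our guarantee is information-theoretic. A balanced lottery comes from a fixed-point argument, and we have neither a polynomial-time method to compute one nor experiments. An efficient construction for the single link is a natural next step. It also remains to find the best guarantee against an informed operator who changes the set of served agents freely. Theorem 2 covers such an operator only through the penalty $k_t(S)$.

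## Appendix

**Proof of Lemma 3.** We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [21]. It states that closed subsets of a simplex, one for each vertex, have a common point if every face is covered by the sets of its own vertices. The passage to an infinite family follows Fan [22].

Let $B=\max_i\sup_p|p\,h_i(p)|$. Choose $\kappa\in(0,1)$ such that $h_i(\kappa)<-KB-g_i(1)$ for all $i$. For any lottery $z$, define
$$\bar p_i=\max\{p_i,\kappa\},\qquad\bar\sigma_i(a)=1-\frac{z(i\in A,\ x_i<a)}{\bar p_i}\in[0,1].$$
Then $\bar\sigma_i\ge\sigma_i$ when $p_i>0$, with equality when $p_i\ge\kappa$. For $\omega=(S,y)\in\Omega$, let
$$F(z,\omega)=\sum_i\big(\mathbb 1\{i\in S\}-p_i\big)h_i(\bar p_i)+\sum_{i\in S}g_i\big(\bar\sigma_i(y_i)\big),\qquad\mathcal Z_\omega=\{z:F(z,\omega)\ge0\}.$$

*The sets $\mathcal Z_\omega$ are closed.* Give the space of lotteries the weak topology, in which it is compact. The event $\{i\in A\}$ is open and closed, so $p_i$ is continuous in $z$. The event $\{i\in A,\ x_i<a\}$ is open, so its probability is lower semicontinuous. Hence $\bar\sigma_i(a)$ is upper semicontinuous. As $g_i$ is continuous and nondecreasing, $F(\cdot,\omega)$ is upper semicontinuous too.

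*The sets $\mathcal Z_\omega$ have a common point.* Let $z$ have finite support, and average $F(z,\omega)$ over $\omega=(A,x)\sim z$. The first sum averages to zero. Given $i\in A$, we have $\bar\sigma_i(x_i)\ge\sigma_i(x_i)\ge\tau_i$, and $\tau_i$ is uniform. The second sum therefore averages to at least $\sum_ip_i\int_0^1g_i=0$. So $z\in\mathcal Z_\omega$ for some $\omega$ in the support of $z$.

For any finite $\Omega'\subset\Omega$, this is the KKM covering condition on the simplex of lotteries supported in $\Omega'$. Thus every finite subfamily of the sets $\mathcal Z_\omega$ has a common point. By compactness, some lottery $z$ lies in all of them.

*The truncation is inactive.* For this $z$, take $\omega=(\{i\},0)$. Since $p_j\le\bar p_j$, we obtain
$$h_i(\bar p_i)\ge\sum_jp_jh_j(\bar p_j)-g_i(1)\ge-KB-g_i(1)>h_i(\kappa).$$
Hence $\bar p_i\ne\kappa$, which means that $p_i>\kappa$. The inequality $F(z,\omega)\ge0$ is then exactly (2). ∎

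**Proof of Lemma 4.** We drop the indices $t,i$ and write $b=b(s)$. If $\mu=0$, then $w=0$ in every round, so $\varphi(s)\le\frac34\delta$ and the claim holds. Assume $\mu>0$.

By (1), a selected arm has $Y'=Y\mathbb 1\{\tau\le s\}$ with $\tau$ uniform. Therefore
$$\mathbb E_tZ=\mu\Big(\frac{3\min\{s,\delta\}}{2\delta}-s\Big)=\mu\Big(\frac32-s-b\Big)\ge0,\qquad\mathbb E_tZ^2\le\frac\mu p\Big(\frac9{4\delta}-2\Big).$$
It follows that $\mathbb E_t(Z-\mu)^2\le\mathbb E_tZ^2+\mu^2\le9\mu/(4\delta p)$.

Let $D=w-\mu$, and let $D'$ be its value after the update. The step size $a=\lambda/n$ is at most $\frac12$, because $n\ge1+\lambda$. Clipping does not increase the distance to $\mu$, so
$$\begin{aligned}D'^2&\le D^2+2aD(Z-\mu-D)+a^2(Z-\mu-D)^2\\&\le(1-2a+2a^2)D^2+2aD(Z-\mu)+2a^2(Z-\mu)^2\\&\le(1-a)D^2+2aD(Z-\mu)+2a^2(Z-\mu)^2.\end{aligned}$$
Multiply by $n/(2\mu)$, note that $n(1-a)=n_{t-1,i}$, and take expectations:
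$$\mathbb E_tV_{t+1,i}-V_{t,i}\le\lambda(w-\mu)\Big(\frac12-s-b\Big)+\frac\beta p.$$
Finally, $(\mu-w)b\le b$ gives
$$(w-\mu)\Big(\frac12-s-b\Big)\le w\Big(\frac12-s\Big)+b-\frac\mu2+\mu s=-\varphi(s)+\frac34\delta-\frac\mu2+\mu s.$$
Substituting and rearranging proves the lemma. ∎

**Proof of Lemma 5.** Fix an arm and drop the indices. Put $f(q)=uq^{-1/2}+q^{1/2}$, and let $q'$ be the updated value of $q$. Direct calculation gives
$$f(q)-f(p)-(u-p)\big(q^{-1/2}-p^{-1/2}\big)=\frac{(\sqrt q-\sqrt p)^2}{\sqrt q}\ge0.$$
Next, $\sqrt{q'}=\sqrt p/(1+\eta\ell\sqrt p)$ with $\ell\ge0$. Since $1/(1+v)\le1-v+v^2$ for $v\ge0$,
$$f(q')-f(p)\le\eta(u-p)\ell+\eta^2p^{3/2}\ell^2.$$
Combining the two displays,
$$(u-p)\big(q^{-1/2}-p^{-1/2}\big)\le f(q)-f(q')+\eta(u-p)\ell+\eta^2p^{3/2}\ell^2.$$
We have $\mathbb E_t\ell=\lambda(1-\mu s)$ and $\mathbb E_t\ell^2\le1/p$. Take expectations, divide by $\eta$ and sum over the arms. Since $\sum_ip_{t,i}\le m$, we have $\sum_i\sqrt{p_{t,i}}\le\sqrt{mK}$, and the claim follows. ∎

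## References

[1] A. Verma and M. K. Hanawal, "Stochastic network utility maximization with unknown utilities: Multi-armed bandits approach," *IEEE INFOCOM*, 2020. arXiv:2006.09997.

[2] F. P. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, 1997.

[3] A. Verma, M. K. Hanawal, A. Rajkumar, and R. Sankaran, "Censored semi-bandits: A framework for resource allocation with censored feedback," *NeurIPS*, 2019. Extended version: arXiv:2104.05781.

[4] F. Bachoc, N. Cesa-Bianchi, T. Cesari, and R. Colomboni, "Online budget allocation with censored semi-bandit feedback," arXiv:2508.05844.

[5] G. Montanari, C. Fiegel, C. Pla, A. Saha, and V. Perchet, "Learning to allocate resources with censored feedback," arXiv:2602.06565.

[6] O. Gross and R. Wagner, "A continuous Colonel Blotto game," RAND RM-408, 1950.

[7] P. C. Fishburn, "Probabilistic social choice based on simple voting comparisons," *Review of Economic Studies*, 1984.

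[8] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang, "Six candidates suffice to win a voter majority," arXiv:2411.03390.

[9] M. Feldman, H. Fu, N. Gravin, and B. Lucier, "Simultaneous auctions are (almost) efficient," *STOC*, 2013.

[10] D. Q. Vu, P. Loiseau, and A. Silva, "Combinatorial bandits for sequential learning in Colonel Blotto games," arXiv:1909.04912.

[11] A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina, "Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries," arXiv:2504.00461.

[12] M. Bichler and A. Ghosh, "Efficient equilibrium computation in Colonel Blotto games," arXiv:2611.05221.

[13] S. M. Kakade, A. T. Kalai, and K. Ligett, "Playing games with approximation algorithms," *SIAM Journal on Computing*, 2009.

[14] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Mathematics of Operations Research*, 2014.

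[15] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang, "Efficient optimal learning for contextual bandits," *UAI*, 2011.

[16] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," *NeurIPS*, 2020.

[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

[18] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," *ACM EC*, 2014.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[20] L. Rüschendorf, "On the distributional transform, Sklar's theorem, and the empirical copula process," *Journal of Statistical Planning and Inference*, 2009.

[21] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fundamenta Mathematicae*, 1929.

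[22] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, 1961.
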